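# A Short Proof of Identifiability of the Altruism and Cost Level in Mixed-Individual Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator who sets incentives for a large population needs to know how costly effort is for the agents and how much they care about their collective impact. Mixed-individual mean field games describe these traits by two private parameters, a labor cost and an altruism level. Cao, Dayanıklı and Shi showed that, in a linear-quadratic model, the equilibrium strategy determines both. Their argument passes through a forward-backward system of partial differential equations and its reduction to ordinary differential equations. We prove their theorem directly from the definition of equilibrium, using a convexity inequality, a completion of squares and a Wronskian identity. The proof holds on every finite horizon and needs no sign conditions on the drift coefficients.

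## I. Introduction

Mean field games (MFGs) [10], [12] describe large populations of competing agents, and mean field control (MFC) [1] describes populations that cooperate. The mixed individual MFGs (MI-MFGs) of Dayanıklı and Laurière [6], [7] lie between the two: each agent takes a fraction $1-\lambda$ of her effect on the mean field into account. Related interpolations appear in [4], [5].

For a regulator, neither this fraction nor the labor cost $c_\alpha$ is directly visible. The main theorem of Cao, Dayanıklı and Shi [3, Theorem 3] recovers both from an observed linear equilibrium strategy. To reach it, they derive a Hamilton-Jacobi-Bellman equation containing a derivative in the measure variable and couple it to a Fokker-Planck equation. A quadratic ansatz reduces this pair to a forward-backward system of four ordinary differential equations, which a contraction argument solves uniquely for short horizons. The formula for $\lambda$ comes from one of the four equations. The recovery of $c_\alpha$ takes a separate monotonicity computation, carried out for positive drift coefficients.

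The tools that we use in place of these steps are classical. Equilibria of potential MFGs have long been obtained from control problems [12]; see [8] for the linear-quadratic case and [9] for a general treatment. Our auxiliary cost is, up to a constant, the running cost of [6]. Treating the mean and the fluctuation by two Riccati equations is due to Yong [14], and Riccati descriptions of mixed equilibria appear in [4], [6]. Well-posedness on arbitrary horizons is known for related scalar games [2], [6]. The Wronskian identity is the one behind Sturm's comparison theorem [13]. On the inverse side, Lambrecht and Laurière [11] likewise separate the information carried by the covariance from that carried by the mean, in non-cooperative games. No result from these works is assumed below.

Our contribution is a shorter route to the theorem of [3], based on two observations. First, convexity of the square shows in one line that every equilibrium minimizes one fixed MFC cost. This removes the forward-backward systems, the ansatz and the fixed point argument. Second, the formula for $\lambda$ and the uniqueness of $c_\alpha$ are two instances of the same identity. This removes the monotonicity computation, together with its sign assumptions.

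Section II recalls the model, and Section III contains the proof. Section IV notes a consequence for the learning algorithm, and Section V concludes.

## II. Model

### A. Mixed Individual Mean-Field Game

We work in the setting of [3]. Fix $T>0$. On a filtered probability space satisfying the usual conditions, let $W$ be a Brownian motion and let $\xi$ be a square-integrable $\mathcal F_0$-measurable variable with mean $\bar\mu_0$. The representative agent has state

$$
dX^\alpha_t=(b_xX^\alpha_t+b_\alpha\alpha_t)\,dt+\sigma\,dW_t,\qquad X^\alpha_0=\xi. \tag{1}
$$

Here $\sigma>0$, $b_x\in\mathbb R$ and $b_\alpha\neq0$. The last condition is implicit in [3, Theorem 3], whose formulas divide by $b_\alpha$. The admissible set $\mathcal A$ consists of the feedback controls $\alpha_t=\alpha(t,X^\alpha_t)$ for which (1) has a unique strong solution with $\mathbb E\sup_{t\le T}(X^\alpha_t)^2<\infty$.

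A bar denotes the mean of a random variable or of a distribution. Against a flow of distributions $m$, the agent pays

$$
J(\alpha;m)=\frac12\,\mathbb E\int_0^T\Big[c_\alpha\alpha_t^2+c_x(X^\alpha_t)^2+c_\mu\big(\lambda\bar m_t+(1-\lambda)\bar X^\alpha_t\big)^2\Big]dt, \tag{2}
$$

where $c_\alpha,c_x,c_\mu>0$ and $\lambda\in[0,1]$.

**Definition 1.** A mixed individual mean-field Nash equilibrium (MI-MFNE) is a pair $(\hat\alpha,\hat m)$ in which $\hat\alpha$ minimizes $J(\cdot\,;\hat m)$ over $\mathcal A$ and $\hat m_t$ is the law of $X^{\hat\alpha}_t$ for every $t$.

### B. Regulator versus Individual Agents

The regulator knows $T,b_x,b_\alpha,c_x,c_\mu,\bar\mu_0$ and sees the equilibrium strategy. Only the agents know $c_\alpha$ and $\lambda$. A private parameter is therefore uniquely identified once it is expressed through the strategy and the known constants.

## III. Method and Results

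### A. Analysis of the Mixed Individual MFG

One family of functions carries the whole argument. For $\rho>|b_x|$, let

$$
y_\rho(t)=\rho\cosh\big(\rho(T-t)\big)-b_x\sinh\big(\rho(T-t)\big).
$$

Then $y_\rho>0$ and $\ddot y_\rho=\rho^2y_\rho$. Define the gain $K_\rho$ by

$$
b_x+b_\alpha K_\rho=\dot y_\rho/y_\rho. \tag{3}
$$

Explicitly,

$$
K_\rho(t)=\frac{b_x^2-\rho^2}{b_\alpha}\,\frac{\sinh(\rho(T-t))}{y_\rho(t)}
=\frac{b_x^2-\rho^2}{b_\alpha}\,\frac{e^{2\rho(T-t)}-1}{(\rho-b_x)e^{2\rho(T-t)}+\rho+b_x}. \tag{4}
$$

Differentiating (3) gives $b_\alpha\dot K_\rho=\rho^2-(b_x+b_\alpha K_\rho)^2$. With $\gamma_\rho=(\rho^2-b_x^2)/b_\alpha^2$, we thus have

$$
\dot K_\rho+2b_xK_\rho=b_\alpha(\gamma_\rho-K_\rho^2),\qquad K_\rho(T)=0. \tag{5}
$$

The private parameters enter through the two rates $S\ge R>|b_x|$ defined by

$$
R^2=b_x^2+\frac{b_\alpha^2c_x}{c_\alpha},\qquad S^2=R^2+(1-\lambda)\frac{b_\alpha^2c_\mu}{c_\alpha}. \tag{6}
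$$

**Proposition 1 (Form of the MI-MFNE).** *Let $z(t)=\bar\mu_0\,y_S(t)/y_S(0)$ and*

$$
\alpha^*(t,x)=K_R(t)\big(x-z(t)\big)+K_S(t)z(t). \tag{7}
$$

*Every MI-MFNE satisfies $\hat\alpha_t=\alpha^*(t,X^{\hat\alpha}_t)$, $dt\otimes d\mathbb P$-almost everywhere. Its state $X^{\hat\alpha}_t$ has mean $z(t)$ and, for $t>0$, positive variance.*

*Proof.* **Step 1: Convexity.** Consider the MFC cost

$$
P(\alpha)=\frac12\,\mathbb E\int_0^T\Big[c_\alpha\alpha_t^2+c_x(X^\alpha_t)^2+(1-\lambda)c_\mu(\bar X^\alpha_t)^2\Big]dt .
$$

We have $(\lambda v+(1-\lambda)x)^2\le\lambda v^2+(1-\lambda)x^2$, with equality when $x=v$. Hence, with the finite constant $C=\frac{\lambda c_\mu}{2}\int_0^T(\bar X^{\hat\alpha}_t)^2dt$,

$$
P(\hat\alpha)+C=J(\hat\alpha;\hat m)\le J(\alpha;\hat m)\le P(\alpha)+C\qquad\text{for all }\alpha\in\mathcal A .
$$

So $\hat\alpha$ minimizes $P$.

**Step 2: Completing the square.** Let $P(\alpha)<\infty$, and put $Y=X^\alpha-\bar X^\alpha$ and $\beta=\alpha-\bar\alpha$. By (6),

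$$
\frac{2}{c_\alpha}P(\alpha)=\mathbb E\int_0^T(\beta^2+\gamma_RY^2)\,dt+\int_0^T\big(\bar\alpha^2+\gamma_S(\bar X^\alpha)^2\big)\,dt .
$$

The pairs $(Z,u)=(Y,\beta)$ and $(Z,u)=(\bar X^\alpha,\bar\alpha)$ solve $dZ=(b_xZ+b_\alpha u)\,dt+\nu\,dW$, with $\nu=\sigma$ and $\nu=0$ respectively. Itô's formula and (5) give

$$
d(K_\rho Z^2)=\Big(b_\alpha\big[u^2+\gamma_\rho Z^2-(u-K_\rho Z)^2\big]+\nu^2K_\rho\Big)dt+2\nu K_\rho Z\,dW .
$$

Integrate over $[0,T]$ and take expectations, using $\rho=R$ for the first pair and $\rho=S$ for the second. The stochastic integral has mean zero because $\mathbb E\sup_tZ_t^2<\infty$. Since $K_\rho(T)=0$ and $Z_0$ does not depend on $\alpha$, we obtain

$$
\frac{2}{c_\alpha}P(\alpha)=C'+\mathbb E\int_0^T(\beta-K_RY)^2dt+\int_0^T(\bar\alpha-K_S\bar X^\alpha)^2dt, \tag{8}
$$

with $C'$ independent of $\alpha$.

The feedback $\alpha^*$ is affine with continuous coefficients, so it is admissible. Its mean state is $z$, because (3) gives $\dot z=(b_x+b_\alpha K_S)z=b_xz+b_\alpha\alpha^*(t,z)$, which is the linear equation for that mean. Both squares in (8) therefore vanish for $\alpha^*$. They must then vanish for the minimizer $\hat\alpha$ as well.

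For $\hat\alpha$ we thus have $\beta=K_RY$ and $\bar\alpha=K_S\bar X^{\hat\alpha}$ almost everywhere. Solving the two linear state equations with (3) yields

$$
\bar X^{\hat\alpha}_t=z(t),\qquad Y_t=y_R(t)\Big(\frac{Y_0}{y_R(0)}+\sigma\int_0^t\frac{dW_s}{y_R(s)}\Big).
$$

Hence $\hat\alpha_t=K_R(t)Y_t+K_S(t)z(t)=\alpha^*(t,X^{\hat\alpha}_t)$. Finally, $\mathbb EY_t^2>0$ for $t>0$, since $\sigma>0$ and $Y_0$ is independent of $W$. ∎

**Remark III.1.** The identifiability theorem starts from an observed equilibrium, so it does not need existence. Existence nevertheless follows quickly. Identity (8) holds for all square-integrable progressively measurable controls, so $\alpha^*$ minimizes the quadratic functional $P$ on that vector space. The expansion of $P$ at $\alpha^*$ then has no linear term. Keeping only the last of its three quadratic terms gives

$$
P(\alpha)-P(\alpha^*)\ge(1-\lambda)\Delta,\qquad \Delta=\frac{c_\mu}{2}\int_0^T(\bar X^\alpha-z)^2dt .
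$$

The gap in the convexity inequality of Step 1 is $\lambda(1-\lambda)(x-v)^2$. If $m^*$ is the flow of laws of $X^{\alpha^*}$, it follows that

$$
J(\alpha;m^*)-J(\alpha^*;m^*)=P(\alpha)-P(\alpha^*)-\lambda(1-\lambda)\Delta\ge(1-\lambda)^2\Delta\ge0 .
$$

So $(\alpha^*,m^*)$ is the unique MI-MFNE for every $T$, and the small time condition in [3, Theorem 2] can be dropped.

### B. Inverse Learning for the Level of Altruism and the Labor Cost

We now turn to the regulator's problem. From a linear strategy $a(t,x)=k(t)x+b(t)$, she can compute

$$
\Phi(t)=\exp\Big\{b_xt+b_\alpha\int_0^tk(s)\,ds\Big\},\qquad
\tilde x(t)=\Phi(t)\Big(\bar\mu_0+b_\alpha\int_0^t\frac{b(s)}{\Phi(s)}\,ds\Big),
$$

$$
D(t)=b_\alpha c_\mu\int_t^T\tilde x(s)\Phi(s)\,ds .
$$

**Theorem 1.** *Let $a(t,x)=k(t)x+b(t)$ be an equilibrium strategy for the parameters $(c_\alpha,\lambda)$, with $k$ and $b$ bounded and continuous on $[0,T)$.*

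*1) For every $t\in[0,T)$ with $D(t)\ne0$,*

$$
\lambda=1+\frac{c_\alpha\,b(t)\,\Phi(t)}{D(t)}. \tag{9}
$$

*2) For every $t_0\in[0,T)$, the function*

$$
f(\rho)=k(t_0)+\frac{\rho^2-b_x^2}{b_\alpha}\,\frac{e^{2\rho(T-t_0)}-1}{(\rho-b_x)e^{2\rho(T-t_0)}+\rho+b_x}
$$

*has exactly one root $\rho_0$ in $(|b_x|,\infty)$, and*

$$
c_\alpha=\frac{b_\alpha^2c_x}{\rho_0^2-b_x^2}. \tag{10}
$$

*Thus (9) uniquely identifies $\lambda$ when $c_\alpha$ is revealed. Otherwise, (10) followed by (9) uniquely identifies $(c_\alpha,\lambda)$.*

*Proof.* By Proposition 1, for almost every $t$ the affine functions $a(t,\cdot)$ and $\alpha^*(t,\cdot)$ agree almost surely at a random point of positive variance. Their coefficients are therefore equal, and continuity extends the equality to all $t\in[0,T)$. By variation of constants, $\tilde x$ is the mean state under $a$, so $\tilde x=z$. Together with (3), this gives

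$$
k=K_R,\qquad b=(K_S-K_R)\,\tilde x,\qquad \Phi=\frac{y_R}{y_R(0)},\qquad \tilde x=\bar\mu_0\frac{y_S}{y_S(0)}. \tag{11}
$$

For any $\rho>|b_x|$, the Wronskian $\dot y_\rho y_R-y_\rho\dot y_R=b_\alpha(K_\rho-K_R)y_\rho y_R$ vanishes at $T$ and has derivative $(\rho^2-R^2)y_\rho y_R$. Therefore

$$
b_\alpha\big(K_\rho(t)-K_R(t)\big)\,y_\rho(t)\,y_R(t)=(R^2-\rho^2)\int_t^Ty_\rho(s)\,y_R(s)\,ds. \tag{12}
$$

For 1), take $\rho=S$ and multiply (12) by $\bar\mu_0/(y_S(0)y_R(0))$. By (11) and (6), the result is equivalent to $c_\alpha b(t)\Phi(t)=(\lambda-1)D(t)$, which gives (9).

For 2), equations (4) and (11) show that $f(\rho)=K_R(t_0)-K_\rho(t_0)$. The integral in (12) is positive at $t=t_0$, so $f(\rho)=0$ if and only if $\rho=R$. Then (10) is the first equation of (6). ∎

**Remark III.2.**

1) Theorem 1 contains [3, Theorem 3], and (9) and (10) are the formulas stated there. That theorem also assumes that $k$ is negative and has the form (4) for some $\rho>b_x$, and that $b=c_0D/\Phi$ for some $c_0\le0$. These conditions make $k$ and $b$ bounded and continuous on $[0,T)$, which is all we use. For joint identification it further assumes $b_x,b_\alpha>0$, in which case our interval $(|b_x|,\infty)$ is its interval $(b_x,\infty)$.

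2) As in [3], the formula for $\lambda$ needs a nonzero denominator, and (11) shows exactly when this holds. If $\bar\mu_0\neq0$, then $\tilde x\Phi$ has a constant strict sign, so $D(t)\ne0$ for every $t<T$. If $\bar\mu_0=0$, then $D\equiv0$, and by Remark III.1 the equilibrium strategy is $K_R(t)x$ for every $\lambda$. In that case $c_\alpha$ is still identified, but no method can recover $\lambda$.

## IV. Consequence for the Learning Algorithm

The algorithm of [3] estimates $k$ and $b$ by regression, solves $f=0$, and evaluates (9) by quadrature over the time grid. The proof above shows that one observation time already suffices.

Let $\bar\mu_0\ne0$ and $t_0\in(0,T)$. Suppose that the slope $k(t_0)$, the intercept $b(t_0)$ and the population mean $\tilde x(t_0)$ are known. By (11),

$$
K_R(t_0)=k(t_0),\qquad K_S(t_0)=k(t_0)+\frac{b(t_0)}{\tilde x(t_0)}.
$$

Identity (12) holds with any rate in place of $R$, so $\rho\mapsto K_\rho(t_0)$ is injective on $(|b_x|,\infty)$. The two equations therefore determine $R$ and $S$, and (6) gives

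$$
c_\alpha=\frac{b_\alpha^2c_x}{R^2-b_x^2},\qquad 1-\lambda=\frac{c_x}{c_\mu}\cdot\frac{S^2-R^2}{R^2-b_x^2}.
$$

These identities concern exact population quantities. We make no claim about their sampling error.

## V. Conclusion and Future Work

We have proved the identifiability theorem of [3] from the definition of equilibrium alone. The equilibrium applies one gain to deviations from the mean and a second gain, from the same family, to the mean itself. The first gain determines the labor cost, and the difference between the two determines the altruism level.

Step 1 of Proposition 1 applies in any dimension and to any convex function of the mixed mean, whereas our use of the Wronskian relies on scalar positivity. A natural next question is which observations suffice for multidimensional states. Another is how the single-time formulas of Section IV compare with the estimator of [3] on finite samples.
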